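\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sY}{\mathsf{Y}}

\begin{document}
\title{Data processing for optimized quantum $f$-divergences in bounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimized quantum $f$-divergence of Wilde contains the quantum relative entropy and the sandwiched R\'enyi relative quasi-entropies, and it obeys the data processing inequality when $f$ is anti-monotone on matrices of every size. We ask how far this assumption can be weakened. For channels between systems with at most $d\geq2$ quantum levels and any finite classical register, we prove that anti-monotonicity on $2d\times2d$ matrices is enough. We construct a perturbation of the relative entropy showing that size $d+1$ is not enough. The required size is thus linear in $d$, and for qubits it is exactly four. We also prove that anti-monotonicity on $d\times d$ matrices is necessary, for continuous $f$ outside a trivial case. For such $f$, data processing in all dimensions is therefore equivalent to operator anti-monotonicity.
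\end{abstract}

\section{Introduction}

A measure of distinguishability should not increase when the same channel acts on both of its arguments. This is the data processing inequality. It holds for the quantum relative entropy \cite{U62,L75} and, more generally, for Petz's $f$-divergences with operator convex $f$ \cite{P86}. Wilde \cite{W18a,W18b} added an optimization to Petz's definition and obtained a family $\Qt_f$ that includes the sandwiched R\'enyi relative quasi-entropies \cite{MDSFT13,WWY14}. Using the operator Jensen inequality \cite{HP03}, he proved data processing for $\Qt_f$ whenever $f$ is operator anti-monotone.

Later work extended this theorem to von Neumann algebras, added recoverability terms \cite{GW21}, and enlarged the class of maps \cite{Li21}. All of it keeps the assumption on $f$. Some assumption is needed, since the sandwiched R\'enyi relative entropies of order below $1/2$ violate data processing \cite{BFT17}. For Petz's quasi-entropies, Hiai and Petz \cite{HP13} studied which functions give joint convexity in all dimensions at once. We know of no earlier general converse for $\Qt_f$, and of no result on what it requires in a given dimension.

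There is a natural scale for this question. Let $\cA_n$ be the class of functions that are anti-monotone on $n\times n$ matrices. These classes decrease strictly with $n$ \cite{HJT04}, and the operator anti-monotone functions form their intersection. For a $d$-level system, the proof in \cite{W18a} applies Jensen's inequality to a matrix of size $d^2$, and the size grows further if a classical register is present. One might therefore expect the required order $n$ to be at least quadratic in $d$.

In this paper we show that it is linear. Let $\cD_d$ be the class of continuous, nondegenerate $f$ for which $\Qt_f$ obeys data processing on systems with at most $d$ quantum levels and any finite classical register (Definition~\ref{def:classes}). For every $d\geq2$ we prove that
\begin{equation}
\cA_{2d}\subseteq\cD_d\subseteq\cA_d,\qquad \cA_{d+1}\not\subseteq\cD_d. \label{eq:main}
\end{equation}
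So the assumption of \cite{W18a} can be weakened in each fixed dimension, but not in all dimensions at once. The least order that guarantees data processing is four for qubits. For $d\geq3$ we place it between $d+2$ and $2d$, and we do not determine its exact value.

Two ideas give the first inclusion. The remainder in Jensen's inequality splits, to second order, into terms that each involve only $2d-1$ of the $d^2$ eigenvalues of the relative modular operator. This splitting is a case of the structure behind Hansen's generalized Hessians \cite{H97}, which is the closest earlier technique. It yields joint convexity. We then pass to arbitrary channels through a self-dual function of four operators. This step avoids the Stinespring dilation, which would raise the dimension.

Section~\ref{sec:def} gives the definitions and the remainder formula. Section~\ref{sec:DP} proves the two inclusions in \eqref{eq:main}, and Section~\ref{sec:ex} constructs the examples. Section~\ref{sec:petz} treats Petz's $f$-divergence, and Section~\ref{sec:concl} concludes.

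\section{Optimized quantum $f$-divergence in bounded dimension}
\label{sec:def}

All spaces are finite-dimensional, logarithms are natural, and $f:(0,\infty)\to\mathbb{R}$ is continuous. Matrices carry the inner product $\langle Z,Z'\rangle=\Tr\{Z^\dag Z'\}$.

\begin{definition}[Optimized quantum $f$-divergence \cite{W18a}]
Let $X,Y,\tau>0$, with spectral decompositions $Y=\sum_jy_j|y_j\rangle\langle y_j|$ and $\tau=\sum_it_i|t_i\rangle\langle t_i|$. Set
\begin{align}
\Qt_f(X\Vert Y;\tau)&\equiv\sum_{i,j}f(y_j/t_i)\,|\langle y_j|X^{1/2}|t_i\rangle|^2,\label{eq:Qtau}\\
\Qt_f(X\Vert Y)&\equiv\sup_{\tau>0,\ \Tr\{\tau\}\leq1}\Qt_f(X\Vert Y;\tau).\label{eq:Qopt}
\end{align}
\end{definition}

The sum \eqref{eq:Qtau} equals $\langle X^{1/2},f(\Delta_{Y,\tau})X^{1/2}\rangle$, where $\Delta_{Y,\tau}Z=YZ\tau^{-1}$. Petz's $f$-divergence is $Q_f(X\Vert Y)\equiv\Qt_f(X\Vert Y;X)$.

In dimension one, \eqref{eq:Qopt} gives
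\[
\Qt_f(1\Vert y)=\bar f(y)\equiv\sup_{s\geq y}f(s).
\]
Since every $t_i$ in \eqref{eq:Qopt} is at most one, we always have
\begin{equation}
\Qt_f(X\Vert Y)\leq\Tr\{X\bar f(Y)\}. \label{eq:upper}
\end{equation}
We call $f$ \textit{nondegenerate} if $\bar f$ is finite and not constant. The remaining case is trivial. If $\bar f$ is a constant $c\leq\infty$, then \eqref{eq:upper} and data processing under the trace force $\Qt_f(X\Vert Y)=c\Tr\{X\}$.

\begin{definition}[Function classes]\label{def:classes}
The class $\cA_n$ consists of the nonconstant $f$ such that $0<A\leq B$ implies $f(B)\leq f(A)$ for $n\times n$ matrices.

A \textit{system of width $d$} is a finite direct sum of full matrix algebras, each of size at most $d$. The class $\cD_d$ consists of the nondegenerate $f$ such that
\begin{equation}
\Qt_f(X\Vert Y)\geq\Qt_f(\cN(X)\Vert\cN(Y)) \label{eq:DP}
\end{equation}
for every completely positive trace-preserving map $\cN$ between systems of width $d$, whenever $X$, $Y$, $\cN(X)$, and $\cN(Y)$ are positive definite.
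\end{definition}

The block label is the classical register. We do not require $\tau$ in \eqref{eq:Qopt} to be block diagonal. Each class $\cA_n$ is invariant under
\[
f\mapsto f^\sharp,\qquad f^\sharp(x)\equiv-f(1/x).
\]

Write $f[x,y]$ and $f[x,y,z]$ for divided differences. We use three classical facts, due to L\"owner, Dobsch, Donoghue, and Kraus \cite{L34,D74,K36}. They are collected in \cite[Thms.~1.1, 1.2, 5.1, and Cor.~1.6]{H19}. Let $n\geq2$.
\begin{itemize}
\item[(F1)] If $f\in\cA_n$, then $f\in C^{2n-3}$ and $f'(x)f'(y)\geq f[x,y]^2$ for all $x,y>0$.
\item[(F2)] A smooth nonconstant $f$ lies in $\cA_n$ if and only if
\[
\big(-f^{(i+j-1)}(x)/(i+j-1)!\big)_{i,j=1}^n\geq0\quad\text{for all }x>0.
\]
\item[(F3)] A function $f$ is convex on $n\times n$ matrices ($n$-convex) if and only if $f\in C^2$ and
\begin{equation}
\big(f[x_a,x_0,x_b]\big)_{a,b=1}^n\geq0 \label{eq:kraus}
\end{equation}
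for all $x_1,\ldots,x_n>0$ and $x_0\in\{x_1,\ldots,x_n\}$.
\end{itemize}

We also need the exact remainder in Jensen's inequality.

\begin{proposition}[Jensen remainder]\label{prop:rem}
Let $f\in C^2$, let $A>0$, and let $V$ be an isometry. Let $\{e_a\}$ be an orthonormal eigenbasis of $T=V^\dag AV$, with eigenvalues $x_a$. For $\xi=\sum_a\xi_ae_a$, put $r_a=\xi_a(A-x_a)Ve_a$. Then
\begin{equation}
\langle\xi,[V^\dag f(A)V-f(T)]\xi\rangle=\sum_{a,b}\langle r_a,f[x_a,A,x_b]\,r_b\rangle. \label{eq:rem}
\end{equation}
\end{proposition}

\begin{proof}
Newton's interpolation formula gives
\begin{multline*}
f(A)=f(x_a)+f[x_a,x_b](A-x_a)\\
+(A-x_a)f[x_a,A,x_b](A-x_b).
\end{multline*}
Take the matrix element between $\xi_aVe_a$ and $\xi_bVe_b$. The second term drops out because $\langle e_a,(T-x_a)e_b\rangle=0$. Now sum over $a$ and $b$.
\end{proof}

The next proposition uses the familiar block-matrix argument that derives concavity from monotonicity \cite{H13}. Closely related inclusions between classes of fixed order appear in \cite{AKS07}.

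\begin{proposition}\label{prop:kraus}
Let $n\geq2$ and $f\in\cA_{n+1}$. Then \eqref{eq:kraus} holds for all $x_0,\ldots,x_n>0$, and in particular $f$ is $n$-convex. Moreover,
\begin{equation}
V^\dag f(A)V\geq f(V^\dag AV) \label{eq:jensen}
\end{equation}
for every $A>0$, of any size, and every isometry $V$ whose domain has dimension at most $n$.
\end{proposition}

\begin{proof}
By (F1), $f\in C^2$. Let $T=\operatorname{diag}(x_1,\ldots,x_n)$ and $v=(1,\ldots,1)^{\mathsf T}$. For small $\epsilon>0$, put
\[
A_\epsilon=\begin{pmatrix}T&\epsilon v\\ \epsilon v^\dag&x_0\end{pmatrix}>0.
\]
For each $\delta>0$, we have $A_\epsilon\leq(T+\delta I)\oplus\lambda$ once $\lambda$ is large. So the upper left block of $f(A_\epsilon)$ is at least $f(T+\delta I)$. Letting $\delta\to0$, it is at least $f(T)$.

By \eqref{eq:rem}, the difference has entries $\epsilon^2\langle e_0,f[x_a,A_\epsilon,x_b]e_0\rangle$, where $e_0$ is the last basis vector. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ proves \eqref{eq:kraus}.

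For \eqref{eq:jensen}, expand the right side of \eqref{eq:rem} in an eigenbasis of $A$. Each eigenvector contributes a quadratic form of a matrix \eqref{eq:kraus}, with $x_0$ its eigenvalue.
\end{proof}

\section{Quantum data processing}
\label{sec:DP}

\subsection{Order $2d$ is sufficient}

We first prove joint convexity and then pass to channels. For $d\times d$ matrices $W,Y>0$, let $\sW$ be right multiplication by $W$ and let $\sY$ be left multiplication by $Y$. These are commuting positive operators, and $\Delta_{Y,W}=\sY\sW^{-1}$. For a $d\times d$ matrix $R$, Petz's quasi-entropy \cite{P86} is
\[
S_f^R(W,Y)\equiv\langle R,\sW f(\Delta_{Y,W})R\rangle.
\]

\begin{proposition}[Joint convexity]\label{prop:convex}
Let $d\geq2$ and let $f$ be $(2d-1)$-convex. Then $S_f^R$ is jointly convex on pairs of positive definite $d\times d$ matrices, for every $R$.
\end{proposition}

\begin{proof}
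Fix $W,Y>0$ and Hermitian $\dot W,\dot Y$. For small $s$, put $W_\pm=W\pm s\dot W$ and $Y_\pm=Y\pm s\dot Y$. Write $\Delta=\Delta_{Y,W}$ and $\Delta_\pm=\Delta_{Y_\pm,W_\pm}$, and let $S$ and $S_\pm$ be the corresponding values of $S_f^R$. The map
\[
VZ=2^{-1/2}\big(\sW_+^{1/2}\sW^{-1/2}Z,\ \sW_-^{1/2}\sW^{-1/2}Z\big)
\]
is an isometry, and $V^\dag(\Delta_+\oplus\Delta_-)V=\Delta$.

Choose eigenbases $\{|y_j\rangle\}$ of $Y$ and $\{|w_i\rangle\}$ of $W$. For $a=(j,i)$, put $e_a=|y_j\rangle\langle w_i|$, $x_a=y_j/w_i$, and $w_a=w_i$. The $e_a$ form an orthonormal eigenbasis of $\Delta$, and $(\sY-x_a\sW)e_a=0$.

Apply Proposition~\ref{prop:rem} with $A=\Delta_+\oplus\Delta_-$ and $\xi=\sW^{1/2}R$. The left side of \eqref{eq:rem} is $\frac12(S_++S_-)-S$. On the right side,
\begin{align*}
r_a&=2^{-1/2}s\,\big(\sW_+^{-1/2}\eta_a,\ -\sW_-^{-1/2}\eta_a\big),\\
\eta_a&\equiv\langle e_a,R\rangle\,(\dot Ye_a-x_ae_a\dot W).
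\end{align*}
Divide by $s^2$ and let $s\to0$. With $\eta_{ca}=\langle e_c,\eta_a\rangle$, we obtain
\begin{multline}
\lim_{s\to0}\frac{S_++S_--2S}{s^2}\\
=\sum_c\frac{2}{w_c}\sum_{a,b}\overline{\eta_{ca}}\,f[x_a,x_c,x_b]\,\eta_{cb}. \label{eq:hessian}
\end{multline}
Left multiplication by $\dot Y$ preserves the index $i$, and right multiplication by $\dot W$ preserves the index $j$. Thus $\eta_{ca}=0$ unless $a$ and $c$ share a coordinate. For fixed $c$ there are $2d-1$ such $a$, and $c$ is one of them. By (F3), each inner sum in \eqref{eq:hessian} is nonnegative.

Along every line, $S_f^R$ is therefore continuous and has a nonnegative symmetric second derivative at each point. Such a function is convex.
\end{proof}

To treat channels, we introduce a function of four positive definite matrices. The products $XM$ and $NY$ are similar to positive definite matrices. So they have decompositions $XM=\sum_aaP_a$ and $NY=\sum_bbP'_b$, where $a,b>0$ run over the distinct eigenvalues and $P_a,P'_b$ are the spectral idempotents. Define
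\[
J_f(X,Y;M,N)\equiv\sum_{a,b}f(b/a)\Tr\{P_aXP'_bN\}.
\]

\begin{proposition}[Duality and covariance]\label{prop:J}
The function $J_f$ is continuous and additive over direct sums. With $R=N^{1/2}M^{-1/2}$,
\begin{align}
J_f(X,Y;M,I)&=\Qt_f(X\Vert Y;X^{1/2}MX^{1/2}),\label{eq:J1}\\
J_f(X,Y;M,N)&=S_f^R(M^{\frac12}XM^{\frac12},N^{\frac12}YN^{\frac12}),\label{eq:J2}\\
J_f(X,Y;M,N)&=-J_{f^\sharp}(N,M;Y,X).\label{eq:J3}
\end{align}
For every invertible $K$,
\begin{multline}
J_f(KXK^\dag,KYK^\dag;M,N)\\
=J_f(X,Y;K^\dag MK,K^\dag NK).\label{eq:J4}
\end{multline}
\end{proposition}

\begin{proof}
Write $\Pi_a(Z)$ for the spectral projection of a Hermitian $Z$ at the eigenvalue $a$. By similarity,
\begin{align*}
P_aX&=X^{1/2}\,\Pi_a(X^{1/2}MX^{1/2})\,X^{1/2}\\
&=aM^{-1/2}\,\Pi_a(M^{1/2}XM^{1/2})\,M^{-1/2},\\
P'_bN&=N^{1/2}\,\Pi_b(N^{1/2}YN^{1/2})\,N^{1/2}.
\end{align*}
These formulas give \eqref{eq:J1} and \eqref{eq:J2}, and continuity follows from \eqref{eq:J2}. Additivity is clear from the definition. Next,
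\[
J_{f^\sharp}(N,M;Y,X)=\sum_{a,b}f^\sharp(a/b)\Tr\{P'_bNP_aX\},
\]
which gives \eqref{eq:J3}.

For \eqref{eq:J4}, let $P_a,P'_b$ be the idempotents belonging to its right side. Those belonging to its left side are $KP_aK^{-1}$ and $(K^\dag)^{-1}P'_bK^\dag$, with the same eigenvalues. On both sides, the coefficient of $f(b/a)$ is $\Tr\{P_aXP'_bK^\dag NK\}$.
\end{proof}

\begin{theorem}[Data processing from order $2d$]\label{thm:suff}
For every $d\geq2$, we have $\cA_{2d}\subseteq\cD_d$.
\end{theorem}

\begin{proof}
Let $f\in\cA_{2d}$. Then $\bar f=f$, so $f$ is nondegenerate. By Proposition~\ref{prop:kraus}, both $f$ and $f^\sharp$ are $(2d-1)$-convex.

On $d\times d$ matrices, \eqref{eq:J2} and Proposition~\ref{prop:convex} show that $J_f$ is convex in $(X,Y)$. It is also homogeneous of degree one in this pair, and hence subadditive. The same holds for $J_{f^\sharp}$. By \eqref{eq:J3}, $J_f$ is therefore superadditive in $(M,N)$.

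We claim that every completely positive map $\Phi$ between systems of width $d$ satisfies
\begin{equation}
J_f(\Phi X,\Phi Y;M,N)\leq J_f(X,Y;\Phi^\dag M,\Phi^\dag N), \label{eq:key}
\end{equation}
provided that all eight arguments are positive definite. Here $X,Y$ belong to the input system and $M,N$ to the output system.

Suppose first that every block has size exactly $d$. The $l$th output block has the form $(\Phi X)_l=\sum_{k,\alpha}K_{lk\alpha}X_kK_{lk\alpha}^\dag$. By continuity we may assume that each $K=K_{lk\alpha}$ is invertible. Subadditivity, \eqref{eq:J4}, and superadditivity give
\begin{align*}
&J_f(\Phi X,\Phi Y;M,N)\\
&\quad\leq\sum_{l,k,\alpha}J_f(KX_kK^\dag,KY_kK^\dag;M_l,N_l)\\
&\quad=\sum_{l,k,\alpha}J_f(X_k,Y_k;K^\dag M_lK,K^\dag N_lK)\\
&\quad\leq J_f(X,Y;\Phi^\dag M,\Phi^\dag N).
\end{align*}

In general, enlarge every block to size $d$, and extend $X,Y,M,N$ by $\epsilon I$ on the new dimensions. Replace $\Phi$ by
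\[
Z\mapsto(\Phi(Z_0)\oplus0)+\epsilon\Tr\{Z\}I,
\]
where $Z_0$ is the compression of $Z$ to the original space. All eight arguments are then direct sums of two parts. The first part converges to the original argument as $\epsilon\to0$. The second is $\epsilon cI$, where $c$ has a positive limit. For scalars, $J_f(x,y;m,n)=xn\,f(ny/(xm))$, so the new dimensions contribute $O(\epsilon^2)$. Letting $\epsilon\to0$ proves \eqref{eq:key}.

Now let $\cN$ be a channel as in Definition~\ref{def:classes}, and write $X'=\cN(X)$ and $Y'=\cN(Y)$. Let $\omega>0$ act on the output space, with $\Tr\{\omega\}\leq1$. Choose an eigenbasis $\{|y_j\rangle\}$ of $Y'$ adapted to the blocks, and put $v_j=X'^{1/2}|y_j\rangle$. Then
\[
\Qt_f(X'\Vert Y';\omega)=-\sum_j\langle v_j,f^\sharp(\omega/y_j)\,v_j\rangle.
\]
Each $v_j$ lies in one block. By \eqref{eq:jensen} for $f^\sharp$, replacing $\omega$ by its block-diagonal part does not decrease this expression. So we may assume that $\omega$ belongs to the output system.

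As in \cite{W18a}, let $\tau$ be the image of $\omega$ under the Petz recovery channel:
\[
M=X'^{-1/2}\omega X'^{-1/2},\qquad\tau=X^{1/2}\cN^\dag(M)X^{1/2}.
\]
Since $\cN^\dag$ is unital and positive, $\tau>0$. Also $\Tr\{\tau\}=\Tr\{X'M\}=\Tr\{\omega\}$. By \eqref{eq:J1} and \eqref{eq:key} with $N=I$,
\[
\Qt_f(X'\Vert Y';\omega)\leq\Qt_f(X\Vert Y;\tau)\leq\Qt_f(X\Vert Y).
\]
Taking the supremum over $\omega$ gives \eqref{eq:DP}.
\end{proof}

\subsection{Order $d$ is necessary}

The converse needs only the partial trace over one classical bit,
\begin{equation}
Z_0\oplus Z_1\mapsto Z_0+Z_1. \label{eq:bit}
\end{equation}

\begin{theorem}[Converse]\label{thm:nec}
Let $d\geq2$ and let $f$ be continuous and nondegenerate. If \eqref{eq:DP} holds for the channel \eqref{eq:bit} with positive definite $d\times d$ blocks, then $f\in\cA_d$. In particular, $\cD_d\subseteq\cA_d$.
\end{theorem}

\begin{proof}
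Let $0<A<B$ be $d\times d$ matrices, and let $\psi=|\psi\rangle\langle\psi|$ be a pure state. Take
\[
X=(\psi+\epsilon I)\oplus\epsilon I,\qquad Y=A\oplus(B-A).
\]
The outputs are $\psi+2\epsilon I$ and $B$. For $s\in(0,1)$, let $\omega=s\psi+\frac{1-s}{d}(I-\psi)$. By \eqref{eq:DP} and \eqref{eq:upper},
\[
\Qt_f(\psi+2\epsilon I\Vert B;\omega)\leq\Tr\{X\bar f(Y)\}.
\]
As $\epsilon\to0$, this becomes $\langle\psi|f(B/s)|\psi\rangle\leq\langle\psi|\bar f(A)|\psi\rangle$. Letting $s\to1$ gives $f(B)\leq\bar f(A)$.

We may raise each eigenvalue $b$ of $B$ to a point where $f$ is arbitrarily close to $\bar f(b)$, and this preserves $A<B$. Hence $\bar f(B)\leq\bar f(A)$. The function $\bar f$ is continuous, so this extends to $A\leq B$. Thus $\bar f\in\cA_d$.

By (F1), a zero of $\bar f'$ would make $\bar f$ constant. So $\bar f$ is strictly decreasing. If $f(y)<\bar f(y)$ at some $y$, then $\bar f$ would be constant just to the right of $y$. Therefore $f=\bar f$.
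\end{proof}

Combining the two theorems over all $d$ shows that the assumption of \cite{W18a} is optimal when the dimension is unrestricted.

\begin{corollary}
For continuous nondegenerate $f$, the following are equivalent:
\begin{enumerate}
\item $f$ is operator anti-monotone;
\item $\Qt_f$ obeys \eqref{eq:DP} for all channels;
\item $\Qt_f$ obeys \eqref{eq:DP} for the partial trace over a classical bit, in every dimension.
\end{enumerate}
\end{corollary}

\section{Examples of optimized quantum $f$-divergences that violate data processing}
\label{sec:ex}

The proof of Theorem~\ref{thm:nec} uses nearly pure states. We now show that states close to the maximally mixed state impose a further condition on $f$, which even order $d+1$ does not guarantee.

\subsection{A perturbation of the quantum relative entropy}

Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\ell<1/4$, put
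\[
u(x)=(x-1)^{2d+2}\chi\Big(\frac{x-1}{\ell}\Big),\qquad f_d=-\log-\,u.
\]

\begin{theorem}[Order $d+1$ is not sufficient]\label{thm:ex}
Let $d\geq2$. For all sufficiently small $\ell$, the function $f_d$ belongs to $\cA_{d+1}$, and $\Qt_{f_d}$ violates \eqref{eq:DP} for the channel \eqref{eq:bit} with $d\times d$ blocks.
\end{theorem}

\begin{proof}
For $-\log$, the matrix in (F2) has entries $(-1)^{i+j}x^{1-i-j}/(i+j-1)$. It is congruent to the Hilbert matrix, so it is positive definite, uniformly for $x\in[1/2,3/2]$. For $n=d+1$, the matrix in (F2) involves derivatives of order at most $2d+1$. These derivatives of $u$ are $O(\ell)$ and vanish outside $[1/2,3/2]$. Thus $f_d\in\cA_{d+1}$ for small $\ell$. Fix such an $\ell$.

The violation comes from a path with $d$ sites. The two operators differ at the first site, and the classical bit acts at the last. Let
\[
H=\sum_{i=1}^{d-1}\big(|i\rangle\langle i+1|+|i+1\rangle\langle i|\big),
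\]
and let $E=|1\rangle\langle1|$ and $P=|d\rangle\langle d|$. For $s\in\{-1,0,1\}$ and small $h>0$, put
\[
Y_s=I+h(H+sP),\qquad X_s=Y_s+hE.
\]
For a function $g$, define
\[
\delta(g)=Q_g(X_1\Vert Y_1)+Q_g(X_{-1}\Vert Y_{-1})-2Q_g(X_0\Vert Y_0).
\]
Write $m=2d+2$. All estimates below are for $h\to0$.

\textit{The logarithm.} We have
\[
Q_{-\log}(X\Vert Y)=D(X\Vert Y)\equiv\Tr\{X\log X-X\log Y\}.
\]
Expand $D(X_s\Vert Y_s)$ in powers of $h$. Each coefficient is a combination of traces of words in $H$, $sP$, and $E$. Since
\[
D(Y+\theta E\Vert Y)=\theta\Tr\{E\}+O(\theta^2),
\]
the words with at most one $E$ contribute exactly $h$, which cancels in $\delta$. The term $\Tr\{X_s\log Y_s\}$ contains only such words. The other words come from
\[
\sum_{k\geq2}\frac{(-h)^k}{k(k-1)}\Tr\{(H+sP+E)^k\}.
\]
A word contributes to $\delta$ only if it has a positive even number of letters $P$. If it contains both $E$ and $P$, its trace counts closed walks that visit sites $1$ and $d$. Such walks need at least $2(d-1)$ letters $H$.

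Every contributing word therefore has length at least $2+2+2(d-1)=m$. Those of length $m$ are the $m$ cyclic rotations of $E^2H^{d-1}(sP)^2H^{d-1}$, and each has trace $s^2$. Hence
\begin{equation}
\delta(-\log)=\frac{2}{m-1}h^m+O(h^{m+1}). \label{eq:dlog}
\end{equation}

\textit{The perturbation.} We have $\Delta_{Y_s,X_s}=1+h\cL_s+O(h^2)$, with the self-adjoint operator
\[
\cL_sZ=[H+sP,Z]-ZE.
\]
Since $u(x)=(x-1)^m$ near $1$, it follows that
\begin{equation}
Q_u(X_s\Vert Y_s)=h^m\Vert\cL_s^{d+1}I\Vert_2^2+O(h^{m+1}). \label{eq:Qu}
\end{equation}
Put $Z_k=\cL_0^kI$, so that $Z_1=-E$. By induction, for $1\leq k\leq d$ the entry $(Z_k)_{ij}$ vanishes unless $i+j\leq k+1$, and $|(Z_k)_{k1}|=|(Z_k)_{1k}|=1$. Thus $[P,Z_k]=0$ for $k<d$, while $\Vert[P,Z_d]\Vert_2^2=2$. Consequently,
\[
\cL_s^{d+1}I=Z_{d+1}+s[P,Z_d].
\]
The parallelogram law gives $\delta(u)=4h^m+O(h^{m+1})$. Together with \eqref{eq:dlog}, this yields
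\begin{equation}
\delta(f_d)=-\Big(4-\frac{2}{2d+1}\Big)h^m+O(h^{m+1}). \label{eq:dfd}
\end{equation}

\textit{The optimization.} Let $c=1/(2d+2h)$, and take as inputs
\[
X=c(X_1\oplus X_{-1}),\qquad Y=c(Y_1\oplus Y_{-1}).
\]
Then $\Tr\{X\}=1$. The outputs of \eqref{eq:bit} are $X'=2cX_0$ and $Y'=2cY_0$. Petz's divergence is homogeneous and additive over direct sums, so
\begin{equation}
\Qt_{f_d}(X'\Vert Y')\geq Q_{f_d}(X'\Vert Y')=Q_{f_d}(X\Vert Y)-c\,\delta(f_d). \label{eq:out}
\end{equation}
It remains to show that optimizing $\tau$ on the input side gains only $O(h^{m+1})$. For $\tau>0$ with $\Tr\{\tau\}\leq1$,
\begin{multline}
\Qt_{f_d}(X\Vert Y;\tau)-Q_{f_d}(X\Vert Y)\\
=-D(X\Vert\tau)+Q_u(X\Vert Y)-\Qt_u(X\Vert Y;\tau). \label{eq:gain}
\end{multline}
Pinsker's inequality \cite{OP93}, applied to the states $X\oplus0$ and $\tau\oplus(1-\Tr\{\tau\})$, gives $D(X\Vert\tau)\geq\frac12\Vert X-\tau\Vert_1^2$.

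Suppose that \eqref{eq:gain} is nonnegative. Since $u\geq0$, \eqref{eq:Qu} gives $D(X\Vert\tau)\leq Q_u(X\Vert Y)=O(h^m)$. So $\tau=X+O(h^{d+1})$, uniformly over all such $\tau$. As $X\to I/(2d)$, the operators $\Delta_{Y,\tau}$ and $\Delta_{Y,X}$ are both $1+O(h)$ and differ by $O(h^2)$. On their spectra $u(x)=(x-1)^m$, and hence
\[
u(\Delta_{Y,\tau})-u(\Delta_{Y,X})=O(h^{m+1}).
\]
Thus \eqref{eq:gain} is at most $O(h^{m+1})$, uniformly in $\tau$. With \eqref{eq:dfd} and \eqref{eq:out}, we conclude that
\begin{multline*}
\Qt_{f_d}(X'\Vert Y')-\Qt_{f_d}(X\Vert Y)\\
\geq\frac{4d+1}{d(2d+1)}\,h^{2d+2}-O(h^{2d+3}),
\end{multline*}
which is positive for small $h$.
\end{proof}

\subsection{The order required in a given dimension}

\begin{corollary}
For $d\geq2$, let $n(d)$ be the least $n$ such that $\cA_n\subseteq\cD_d$. Then
\[
d+2\leq n(d)\leq2d,
\]
and in particular $n(2)=4$. Moreover, $\cD_{2d-1}$ is a proper subset of $\cD_d$.
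\end{corollary}

\begin{proof}
The bounds follow from Theorems~\ref{thm:suff} and~\ref{thm:ex}. For small $\ell$, the function $f_{2d-1}$ lies in $\cA_{2d}\subseteq\cD_d$ but not in $\cD_{2d-1}$.
\end{proof}

For example, $f_3$ equals $-\log x-(x-1)^8$ near $x=1$. Its optimized divergence obeys data processing for all channels between qubits with classical side information, and it violates data processing for a qutrit with one classical bit. More generally, no bounded width suffices to certify data processing in all dimensions.

\section{On Petz's quantum $f$-divergence in bounded dimension}
\label{sec:petz}

The same bounds hold without the optimization over $\tau$.

\begin{corollary}
Let $d\geq2$, and consider positive definite arguments.
\begin{enumerate}
\item If $f\in\cA_{2d}$, then $Q_f$ obeys data processing for all channels between systems of width $d$. This fails for some $f\in\cA_{d+1}$.
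\item If $f$ is $(2d-1)$-convex, then $Q_f$ is jointly convex on $d\times d$ matrices. This fails for some $d$-convex $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The positive statements are \eqref{eq:key} with $M=N=I$ and Proposition~\ref{prop:convex} with $R=I$. The function $f_d\in\cA_{d+1}$ is $d$-convex by Proposition~\ref{prop:kraus}. By \eqref{eq:dfd}, $Q_{f_d}$ is not jointly convex, and it can increase under \eqref{eq:bit}.
\end{proof}

For qubits, the order of matrix convexity that guarantees joint convexity of $Q_f$ is therefore exactly three.

\section{Conclusion}
\label{sec:concl}

For continuous nondegenerate $f$, data processing for the optimized quantum $f$-divergence in all dimensions is equivalent to operator anti-monotonicity. With $d\geq2$ quantum levels and classical side information, anti-monotonicity of order $d$ is necessary, order $d+1$ is not sufficient, and order $2d$ is sufficient. The least sufficient order is thus four for qubits. Its exact value for $d\geq3$ remains open; the first case is whether qutrits require order five or six.

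\begin{thebibliography}{99}
\bibitem{U62} H.~Umegaki, ``Conditional expectation in an operator algebra IV,'' \emph{Kodai Math. Sem. Rep.}, vol.~14, pp.~59--85, 1962.
\bibitem{L75} G.~Lindblad, ``Completely positive maps and entropy inequalities,'' \emph{Commun. Math. Phys.}, vol.~40, pp.~147--151, 1975.
\bibitem{P86} D.~Petz, ``Quasi-entropies for finite quantum systems,'' \emph{Rep. Math. Phys.}, vol.~23, pp.~57--65, 1986.
\bibitem{W18a} M.~M. Wilde, ``Optimized quantum $f$-divergences,'' arXiv:2103.16797.
\bibitem{W18b} M.~M. Wilde, ``Optimized quantum $f$-divergences and data processing,'' \emph{J. Phys. A}, vol.~51, 374002, 2018.
\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: a new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 122203, 2013.
\bibitem{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' \emph{Commun. Math. Phys.}, vol.~331, pp.~593--622, 2014.
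\bibitem{HP03} F.~Hansen and G.~K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol.~35, pp.~553--564, 2003.
\bibitem{GW21} L.~Gao and M.~M. Wilde, ``Recoverability for optimized quantum $f$-divergences,'' \emph{J. Phys. A}, vol.~54, 385302, 2021.
\bibitem{Li21} H.~Li, ``Monotonicity of optimized quantum $f$-divergence,'' arXiv:2104.12890.
\bibitem{BFT17} M.~Berta, O.~Fawzi, and M.~Tomamichel, ``On variational expressions for quantum relative entropies,'' \emph{Lett. Math. Phys.}, vol.~107, pp.~2239--2265, 2017.
\bibitem{HP13} F.~Hiai and D.~Petz, ``Convexity of quasi-entropy type functions: Lieb's and Ando's convexity theorems revisited,'' \emph{J. Math. Phys.}, vol.~54, 062201, 2013.
\bibitem{HJT04} F.~Hansen, G.~Ji, and J.~Tomiyama, ``Gaps between classes of matrix monotone functions,'' \emph{Bull. London Math. Soc.}, vol.~36, pp.~53--58, 2004.
\bibitem{H97} F.~Hansen, ``Operator convex functions of several variables,'' \emph{Publ. Res. Inst. Math. Sci.}, vol.~33, pp.~443--463, 1997.
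\bibitem{L34} K.~L\"owner, ``\"Uber monotone Matrixfunktionen,'' \emph{Math. Z.}, vol.~38, pp.~177--216, 1934.
\bibitem{D74} W.~F. Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.
\bibitem{K36} F.~Kraus, ``\"Uber konvexe Matrixfunktionen,'' \emph{Math. Z.}, vol.~41, pp.~18--42, 1936.
\bibitem{H19} O.~Hein\"avaara, ``Characterizing matrix monotonicity of fixed order on general sets,'' arXiv:1906.06155.
\bibitem{H13} F.~Hansen, ``The fast track to L\"owner's theorem,'' \emph{Linear Algebra Appl.}, vol.~438, pp.~4557--4571, 2013.
\bibitem{AKS07} Y.~Ameur, S.~Kaijser, and S.~Silvestrov, ``Interpolation classes and matrix monotone functions,'' \emph{J. Operator Theory}, vol.~57, pp.~409--427, 2007.
\bibitem{OP93} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use}. Springer, 1993.
\end{thebibliography}

\end{document}
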